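# Multicalibration Without Convex Level Sets: Characterizing Swap Multicalibration via Ramsey Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noarov and Roth showed that exact multicalibration of a continuous scalar property is governed by elicitability. We determine the scope of *approximate* multicalibration. A bounded scalar property can be swap multicalibrated, from a number of samples linear in the VC dimension of the groups, if and only if it can be estimated from i.i.d. labels. It need not be continuous, have convex level sets, or be conditionally elicitable. The usual boosting loop can run forever on such properties, and our algorithm relies instead on Ramsey's theorem.

A Ramsey-type cost is unavoidable. For expectations of bounded functions of $m\ge4$ independent labels, the worst-case sample complexity of swap multicalibration is a tower of exponentials of height between $m-3$ and $m$. Ordinary multicalibration costs a single exponential.

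Finally, the same characterization holds online against oblivious adversaries, and fails against adaptive ones.

## 1 Introduction

Let $D$ be a distribution over features $x\in\mathcal X$ and labels $y\in\mathcal Y$, and let $\Gamma$ be a real-valued property of label distributions. A predictor $f$ is *multicalibrated* for $\Gamma$ on a family of groups $\mathcal G\subseteq2^{\mathcal X}$ if, for all predictions $\gamma$ and groups $G$,
$$\Gamma\big(\text{law of } y \text{ given } f(x)=\gamma,\ x\in G\big)\approx\gamma .$$
Hébert-Johnson et al. (2018) introduced this notion for means. They showed that it is met by a predictor built from boundedly many groups, which can be learned from $O_\varepsilon(\log|\mathcal G|)$ samples however large $\mathcal X$ is.

Noarov and Roth (2023) asked how far this extends beyond means. Under mild conditions, they proved that the true predictor of a continuous property is exactly calibrated on all datasets if and only if the property has convex level sets, or equivalently is elicitable. They also gave algorithms for elicitable properties, and for properties that become elicitable once a second one is fixed.

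Their impossibility theorem concerns exact calibration, while their algorithms achieve approximate calibration. The difference matters. Take two features with deterministic labels $0$ and $1$, and let every set be a group. No variance predictor is exactly multicalibrated, but predicting $0$ on one feature and $\varepsilon$ on the other has error at most $\varepsilon$. The low-order digits keep the two populations apart, as the mean does in a (mean, variance) pair. For any property, one could likewise separate all $2^{|\mathcal G|}$ membership patterns, at the price of exponentially many samples. The question is when that price can be avoided.

Boosting does not settle this. Consider the concordance probability $\Gamma_{\rm con}(P)=\Pr[(u-u')(v-v')>0]$ of two independent draws from a distribution $P$ on $\mathbb R^2$. Without ties, this is Kendall's $\tau$ rescaled to $[0,1]$. Let $x$ be a sequence of fair bits, with label
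$$\Big(\sum_{j\ge1}x_j3^{-j},\ \sum_{j\ge1}(-1)^jx_j3^{-j}\Big).$$
Two labels are concordant exactly when their features first differ in an even position. So, given the first $k$ bits, $\Gamma_{\rm con}$ is $1/3$ for even $k$ and $2/3$ for odd $k$. After splitting on $k$ bits, the group $\{x_{k+1}=1\}$ still has error $1/6$. No bounded potential function can decrease by a fixed amount at each such split.

**Our motivation.** This leaves three questions.

1. Which properties, elicitable or not, can be approximately multicalibrated from $O_\varepsilon(\log|\mathcal G|)$ samples?
2. How much harder can multicalibrating a property be than estimating it?
3. Is the scope the same online?

### 1.1 Our results

We consider both ordinary multicalibration and the stronger *swap* version, in which each level set is audited by its own worst group. A property has *degree* $m$ if it is the expectation of a bounded function of $m$ independent labels.

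1. **A characterization.** A bounded scalar property can be swap multicalibrated if and only if it is estimable (Theorem 1). The predictor is deterministic, is built from $O_\varepsilon(1)$ groups, and needs $O_\varepsilon(d)$ samples when $\mathcal G$ has VC dimension $d$.

2. **Tower-type sample complexity.** For degree $m$, a tower of height $m$ in $\mathrm{poly}(1/\varepsilon)$, multiplied by $d$, suffices (Theorem 2). Height $m-3$ can be necessary, even for randomized predictors and for groups that are unions of $m$ intervals (Theorem 4). There is a single property that is estimable from $O(\varepsilon^{-2})$ samples and whose swap sample complexity exceeds every tower of fixed height.

3. **Two separations.** Ordinary multicalibration of a degree-$m$ property takes only $d\cdot2^{\mathrm{poly}(1/\varepsilon)}$ samples (Theorem 3), and one exponential is necessary (Proposition 1). A tower therefore separates swap from ordinary multicalibration. A tower also separates the numbers of values that deterministic and randomized predictors need (Corollary 2).

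4. **The sequential setting.** Against an oblivious adversary, estimability is again the exact criterion (Theorem 5). Against an adaptive adversary, Kendall's $\tau$ cannot even be calibrated (Theorem 6).

We leave open the exact tower height and the exact scope against adaptive adversaries. Our batch algorithms search over $\mathcal G$, and our sequential algorithm needs a horizon exponential in $|\mathcal G|$.

### 1.2 Additional related work

**Multicalibration.** Jung et al. (2021) calibrated moments jointly with the mean. Gopalan, Kim and Reingold (2023) introduced the swap notion, and Hu et al. (2025) achieved it for elicitable properties. For polynomially many groups, Collina et al. (2026) showed that means and other regular elicitable properties cost $\tilde\Theta(\varepsilon^{-3})$ samples. For means, deterministic predictors attain this rate (Noarov and Roth, 2026). Lu et al. (2026) obtained $\tilde\Theta(\varepsilon^{-(k+2)})$ for regular chains of $k$ conditionally identifiable properties. All of these results use an identification function, possibly a conditional one.

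**Regularity and Ramsey theory.** Trevisan, Tulsiani and Vadhan (2009) and Dwork et al. (2023) relate boosting and mean multicalibration to regularity lemmas. The closest precedent for Theorem 2 is the result of Conlon and Fox (2012) that every graph has a large vertex set that is regular with itself. We follow their plan of combining cylinder regularity (Duke, Lefmann and Rödl, 1995) with Ramsey's theorem. The additional difficulty here is that our sets must be learnable, so we may cut only along groups.

Theorem 3 iterates the weak regularity lemma of Frieze and Kannan (1999), as in Tao (2006). Theorem 4 uses the Erdős–Hajnal stepping-up construction (Erdős, Hajnal and Rado, 1965). It was suggested by two facts about semi-algebraic colorings: they can have tower-type Ramsey numbers (Conlon et al., 2014), yet they have small homogeneous partitions (Fox, Pach and Suk, 2016). The use of a random scale, and of a random window of the past to forecast the future, comes from Drucker (2013) and Qiao and Valiant (2019).

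## 2 Preliminaries

The spaces $\mathcal X$ and $\mathcal Y$ are arbitrary measurable spaces, and $\varepsilon\in(0,1/2]$ throughout. Let $\mathrm{tow}_0(s)=s$ and $\mathrm{tow}_{k+1}(s)=2^{\mathrm{tow}_k(s)}$.

### 2.1 Distributional properties

A *property* is any map $\Gamma:\mathcal P\to[0,1]$, where $\mathcal P$ is a convex set of distributions on $\mathcal Y$.

**Definition 1 (Estimable Property).** $\Gamma$ is *estimable* if for every $\varepsilon$ there are $m$ and a measurable $h:\mathcal Y^m\to[0,1]$ with $\mathbb E_{P^m}|h-\Gamma(P)|\le\varepsilon$ for all $P\in\mathcal P$.

By Jensen's inequality, allowing randomized estimators does not change this definition.

**Definition 2 (Degree).** A property $H$, defined on all distributions on $\mathcal Y$, has *degree* $m$ if $H(P)=\mathbb E_{P^m}[h]$ for a measurable *kernel* $h:\mathcal Y^m\to[0,1]$.

We may assume that $h$ is symmetric and $m\ge2$. By coupling,
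$$|H(P)-H(P')|\le m\,d_{\rm TV}(P,P').\tag{1}$$
If $n$ independent labels have average law $\bar P$ and empirical law $\hat P$, then
$$\mathbb E|H(\hat P)-H(\bar P)|\le m^2/n+m/\sqrt n.\tag{2}$$
The first term bounds the bias, which comes only from tuples with a repeated index. The second follows from (1) and the Efron–Stein inequality.

### 2.2 Multicalibration for property predictors

Let $\mu$ be the feature marginal of $D$. For $w:\mathcal X\to[0,1]$, write $\mu(w)=\mathbb E[w(x)]$, and let $Y_w$ be the label distribution after reweighting $D$ by $w$. We identify sets with their indicators. We call $D$ *compatible* if $Y_w\in\mathcal P$ whenever $\mu(w)>0$. Group families contain $\mathcal X$ and, to avoid measurability issues, are countable.

A *predictor* $f$ has finite range in $[0,1]$ and may be randomized. Write $f_\gamma(x)=\Pr[f(x)=\gamma]$.

**Definition 3 (Multicalibration Error).** Let $e(\gamma,w)=\mu(w)\,|\gamma-\Gamma(Y_w)|$, which is read as $0$ if $\mu(w)=0$. Then
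$$\mathrm{MC}(f)=\sup_{G\in\mathcal G}\sum_\gamma e(\gamma,f_\gamma1_G),\qquad \mathrm{SMC}(f)=\sum_\gamma\sup_{G\in\mathcal G}e(\gamma,f_\gamma1_G).$$

Clearly $\mathrm{MC}\le\mathrm{SMC}$. The squared error used by Noarov and Roth (2023) lies between $\mathrm{MC}^2$ and $\mathrm{MC}$.

Publishing an auxiliary prediction with finite range adds no power, since it can be encoded by an arbitrarily small perturbation of $f$. Our upper bounds can thus be read as joint multicalibration with a finite tag, and our lower bounds hold against all such tags.

**Definition 4 (Sample Complexity).** Let $n^{\rm MC}_\Gamma(\varepsilon,d)$ be the least $n$ such that, for every $(\mathcal X,\mathcal G)$ of VC dimension at most $d$, some learner given $n$ samples has $\mathbb E[\mathrm{MC}(f)]\le\varepsilon$ on every compatible $D$. Define $n_\Gamma^{\rm SMC}$ likewise. We take $d\ge1$.

A set has *complexity* at most $K$ if it can be built in $K$ steps. Each step names a group, complements an earlier set, or takes the union or intersection of two earlier sets.

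## 3 Estimability and multicalibration

**Theorem 1 (Estimable $\iff$ Multicalibratable $\iff$ Swap Multicalibratable).** *For any property $\Gamma:\mathcal P\to[0,1]$, the following are equivalent.*

(a) *$\Gamma$ is estimable.*

(b) *$n_\Gamma^{\rm MC}(\varepsilon,1)<\infty$ for every $\varepsilon$.*

(c) *For every $\varepsilon$ there is $C$ such that, for all $d$ and every $\mathcal G$ of VC dimension at most $d$, a deterministic predictor with $\mathbb E[\mathrm{SMC}]\le\varepsilon$ can be learned from $Cd$ samples. It has at most $C$ level sets, each of complexity at most $C$.*

(d) *$\Gamma$ is sequentially multicalibratable against oblivious adversaries (Definition 6).*

*Proof.* Clearly (c) implies (b). For (b)$\Rightarrow$(a), let $\mathcal X$ be a single point with label distribution $P$. Then $\mathrm{MC}(f)=\mathbb E|f(x)-\Gamma(P)|$, so the learner is an estimator. For (d)$\Rightarrow$(a), let the adversary play $P$ in every round. The error is then $\frac1T\sum_t|p_t-\Gamma(P)|$, so the average prediction is an estimator.

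Now assume (a), and let $h$ be an estimator with error $\varepsilon/2$. The finite-degree property $H(P)=\mathbb E_{P^m}[h]$ is within $\varepsilon/2$ of $\Gamma$ on $\mathcal P$. The weights in each of our errors sum to at most $1$, so the errors for $\Gamma$ and $H$ differ by at most $\varepsilon/2$. Applying Theorems 2 and 5 to $H$ gives (c) and (d). ∎

## 4 Batch multicalibration

Fix a degree-$m$ property $H$ with kernel $h$. Expectations involving $h=h(y_1,\dots,y_m)$ are over independent $(x_i,y_i)\sim D$, and we write $\mathbf x=(x_1,\dots,x_m)$.

We describe our algorithms for a known distribution. A learner runs them on its empirical distribution and appeals to the following lemma, proved in Appendix A.

**Lemma 1.** *Suppose a learner outputs a predictor with at most $N$ values, in which each $f_\gamma$ is a constant multiple of the indicator of a set of complexity at most $N$. With $d\,(N/\varepsilon)^{O_m(1)}$ samples, its expected error for $H$ on $D$ exceeds its expected empirical error by at most $\varepsilon$. This holds for both $\mathrm{MC}$ and $\mathrm{SMC}$.*

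### 4.1 Swap multicalibration

**Definition 5 (Uniform Set).** A set $A$ of positive mass is *$\varepsilon$-uniform* if
$$\mu(G\mid A)\,|H(Y_{A\cap G})-H(Y_A)|\le\varepsilon\quad\text{for all }G\in\mathcal G.$$

The example in the introduction shows that repeated splitting may never reach a uniform set. We build one as a union of many small cells. In such a union, $m$ random points almost always fall into different cells, so the behavior of $H$ inside a cell no longer matters. This requires cells of comparable mass, and the violations themselves provide them.

**Lemma 2.** *Let $\beta=\varepsilon/m$. If $G$ witnesses that $A$ is not $\varepsilon$-uniform, then $\beta<\mu(G\mid A)<1-\beta$.*

*Proof.* Let $p=\mu(G\mid A)$. Then $d_{\rm TV}(Y_A,Y_{A\cap G})\le1-p$, so (1) gives $\varepsilon<\min\{p,\,m(1-p)\}$. ∎

For a set $A$ with $\mu(A)\ge\theta$, the subroutine $\mathrm{Chop}(A,\theta)$ starts with the single piece $A$. While some piece has mass at least $\theta/\beta$, it examines that piece. If the piece is $\varepsilon$-uniform, *the whole algorithm halts and outputs it*. Otherwise the piece is split along a witnessing group.

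By Lemma 2, all pieces have mass at least $\theta$. So unless the algorithm halts, Chop ends after fewer than $1/\theta$ splits, with all masses in $[\theta,\theta/\beta)$.

We use Ramsey's theorem in the following form.

**Fact 1 (Erdős and Rado, 1952).** *For $r\ge m\ge2$ and $q\ge2$, there is $R\le\mathrm{tow}_{m-1}((qr)^{O_m(1)})$ such that every $q$-coloring of the $m$-subsets of $[R]$ has an $r$-set whose $m$-subsets all receive the same color.*

Set
$$\eta=\varepsilon^{m+1}/8,\qquad q=\lceil4/\varepsilon\rceil,\qquad r=\lceil m^2/(\beta\eta)\rceil.$$
Take $R$ from Fact 1, and set
$$B=\binom Rm,\qquad\lambda=\frac{\eta^2}{2BR},\qquad J=\lfloor2B/\eta^2\rfloor+1,\qquad\rho=\frac{\beta\lambda^J}{R}.$$
For disjoint cells $C_1,\dots,C_R$ and an $m$-set $I\subseteq[R]$, let $C_I=\prod_{i\in I}C_i$ and $h_I=\mathbb E[h\mid\mathbf x\in C_I]$. The *energy* of the cells is $\sum_Ih_I^2\in[0,B]$.

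> **Algorithm 1: FindUniformSet**
>
> 1. Set $\theta=\beta/R$ and run $\mathrm{Chop}(\mathcal X,\theta)$. The pieces have mass below $1/R$, so we can choose $R$ of them as $C_1,\dots,C_R$.
> 2. While some $I$ and $G\in\mathcal G$ satisfy $\big|\mathbb E[(h-h_I)1_{G^m}(\mathbf x)\mid\mathbf x\in C_I]\big|>\eta$:
>    - Split every $C_i$ along $G$. Call a part *light* if its mass is below $\lambda\mu(C_i)$.
>    - Set $\theta\leftarrow\lambda\theta$, and run $\mathrm{Chop}(\cdot,\theta)$ on every part that is not light.
>    - Replace each $C_i$ by one of its chopped pieces, choosing the pieces jointly to maximize the energy.
> 3. Divide $[0,1]$ into $q$ equal intervals, and color each $I$ by the interval containing $h_I$. Output the union of $r$ cells whose $m$-subsets all have the same color.

**Lemma 3.** *Algorithm 1 outputs an $\varepsilon$-uniform set of mass at least $\rho$ and complexity $O(J/\rho)$.*

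*Proof.* **Termination.** At the start of each iteration, all cells have mass in $[\theta,\theta/\beta)$. Parts that are not light therefore have mass at least $\lambda\theta$, as Chop requires. We show that a completed iteration raises the energy by at least $\eta^2/2$.

Choose a piece $C_i'\subseteq C_i$ with probability proportional to its mass, independently for each $i$, and for now allow light parts. For every $m$-set $I'$, the new density $h'_{I'}$ has mean $h_{I'}$. For the violating $I$, each possible box $C'_I$ is contained in $G^m$ or disjoint from it. Hence
$$\eta<\big|\mathbb E\big[(h'_I-h_I)\,1[C'_I\subseteq G^m]\big]\big|\le\sqrt{\mathrm{Var}(h_I')}.$$
So the expected energy rises by at least $\eta^2$.

Each cell has at most one light part, so some light part is chosen with probability at most $R\lambda$. Those outcomes contribute at most $BR\lambda=\eta^2/2$ to the expected energy. Some choice without light parts therefore gains at least $\eta^2/2$.

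It follows that at most $J$ iterations are started, and that $\theta\ge\rho$ throughout. Each iteration makes $O(1/\rho)$ splits, because the pieces are disjoint. This gives the bounds on mass and complexity.

**Uniformity.** A set output by Chop is uniform by construction. Otherwise let $A$ be the output of Step 3, and let $c$ be a point in the interval of its color.

Each of the $r$ cells has relative mass at most $1/(\beta r)$ in $A$. So $m$ independent points of $A$ fall into distinct cells except with probability $m^2/(\beta r)\le\eta$. On a box of distinct cells, the stopping condition gives, for every $G\in\mathcal G$,
$$\big|\mathbb E[(h-c)1_{G^m}(\mathbf x)\mid\mathbf x\in C_I]\big|\le\eta+\tfrac1q\Pr[\mathbf x\in G^m\mid\mathbf x\in C_I].$$
By symmetry of $h$, this holds for every ordering of the cells. Let $p=\mu(G\mid A)$ and average over all boxes:
$$p^m\,|H(Y_{A\cap G})-c|=\big|\mathbb E[(h-c)1_{G^m}(\mathbf x)\mid\mathbf x\in A^m]\big|\le2\eta+p^m/q .$$
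If $p\ge\varepsilon$, this gives $|H(Y_{A\cap G})-c|\le\varepsilon/2$. The same bound holds for $G=\mathcal X$, so $|H(Y_{A\cap G})-H(Y_A)|\le\varepsilon$. If $p<\varepsilon$, the condition in Definition 5 is automatic. ∎

**Theorem 2 (Guarantees for Swap Multicalibration).** *There is $N=N(m,\varepsilon)\le\mathrm{tow}_m(\varepsilon^{-O_m(1)})$ such that the following holds for every degree-$m$ property $H$ and all $D$ and $\mathcal G$. The space $\mathcal X$ can be partitioned into at most $N$ sets of complexity at most $N$, all $\varepsilon$-uniform except for one set of mass at most $\varepsilon$. Moreover,*
$$n_H^{\rm SMC}(\varepsilon,d)\le d\cdot\mathrm{tow}_m\big(\varepsilon^{-O_m(1)}\big).$$
*This is achieved by a deterministic predictor whose level sets have number and complexity at most $N(m,\varepsilon/4)$.*

*Proof.* Apply Lemma 3 to $D$ conditioned on the uncovered region, intersect the output with that region, and repeat. After at most $\lceil\rho^{-1}\ln(1/\varepsilon)\rceil$ repetitions, the uncovered mass is at most $\varepsilon$. The number of sets and their complexities are polynomial in $J/\rho$. Since $R\ge r\ge1/\eta$, we have $\log(J/\rho)\le R^{O_m(1)}$, and Fact 1 gives the bound on $N$.

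Assign distinct values to the sets, giving each uniform set $A$ a value within $\varepsilon$ of $H(Y_A)$. The resulting predictor has $\mathrm{SMC}\le3\varepsilon$. Do this on the empirical distribution, apply Lemma 1, and replace $\varepsilon$ by $\varepsilon/4$. ∎

### 4.2 Ordinary multicalibration

In the introductory example every depth is violated, but each group violates only one depth. This can be arranged in general, so a predictor that picks its depth at random is multicalibrated. In this subsection, $\eta=\varepsilon^m$ and $M=\lceil m^2\varepsilon^{-2m}\rceil$. For a cell $C$, let $W_C(u)=\mathbb E[h\prod_iu(x_i)\mid\mathbf x\in C^m]$.

> **Algorithm 2: RandomDepth**
>
> 1. Let $\Pi_0=\{\mathcal X\}$. For $k<M$, obtain $\Pi_{k+1}$ by partitioning each $C\in\Pi_k$ of positive mass as follows. Start from $\Pi=\{C\}$. While some $G\in\mathcal G$ has $|W_C(1_G)-W_C(\mathbb E[1_G\mid\Pi])|>\eta$, split all parts of $\Pi$ along $G$.
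> 2. Give the pairs $(k,C)$ with $k<M$ and $C\in\Pi_k$ distinct values, within $\varepsilon$ of $H(Y_C)$ when $\mu(C)>0$.
> 3. On input $x$, draw $k$ uniformly from $\{0,\dots,M-1\}$ and output the value of $(k,C)$, where $x\in C\in\Pi_k$.

**Theorem 3 (Guarantees of Algorithm 2).** *The output has $2^{O_m(\varepsilon^{-4m})}$ values and $\mathrm{MC}\le3\varepsilon$. Consequently $n_H^{\rm MC}(\varepsilon,d)\le d\cdot2^{O_m(\varepsilon^{-4m})}$.*

*Proof.* Condition on $\mathbf x\in C^m$, and let $h_\Pi$ be the conditional expectation of $h$ given the parts containing $x_1,\dots,x_m$. If $\Pi'$ refines $\Pi$ along $G$, then
$$W_C(1_G)-W_C(\mathbb E[1_G\mid\Pi])=\mathbb E[(h_{\Pi'}-h_\Pi)1_{G^m}(\mathbf x)].$$
By Cauchy–Schwarz, each refinement raises $\mathbb E[h_\Pi^2]\in[0,1]$ by more than $\eta^2$. Hence $|\Pi_k|\le2^{k/\eta^2}$, and every cell has complexity $O(M/\eta^2)$.

Fix $G$ and let $g_k=\mathbb E[1_G\mid\Pi_k]$. On $C\in\Pi_k$, this function is the constant $p=\mu(G\mid C)$. The stopping condition gives
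$$p^m|H(Y_{C\cap G})-H(Y_C)|=|W_C(1_G)-W_C(g_k)|\le\eta+m\,\mathbb E\big[|g_{k+1}-g_k|\mid C\big].$$
Treating $p<\varepsilon$ and $p\ge\varepsilon$ separately, we get
$$p\,|H(Y_{C\cap G})-H(Y_C)|\le\varepsilon+m\varepsilon^{1-m}\,\mathbb E\big[|g_{k+1}-g_k|\mid C\big].$$
The $g_k$ form a martingale in $[0,1]$, so $\frac1M\sum_{k<M}\mathbb E|g_{k+1}-g_k|\le M^{-1/2}$. Averaging over $k$ and $C$ gives at most $2\varepsilon$, and the choice of values adds at most $\varepsilon$. Lemma 1 gives the sample bound. ∎

## 5 Lower bounds

### 5.1 Swap multicalibration needs a tower

We use a kernel that has no large homogeneous sets, yet is simple as a function of any one argument. It is constructed in Appendix B.

**Lemma 4.** *For every $m\ge4$ there are integers $a,b$ and a symmetric $\chi:\mathbb N^m\to\{0,1\}$, vanishing on tuples with a repeated entry, such that:*

(i) *For $s\ge2$, any $s+m-2$ distinct integers in $[0,\mathrm{tow}_{m-3}(s))$ include $m$ on which $\chi=0$.*

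(ii) *Any $b$ distinct integers in $\mathbb N$ include $m$ on which $\chi=1$.*

(iii) *With $m-1$ arguments fixed, $\mathbb N$ splits into at most $a$ intervals on each of which $\chi$ is constant.*

Write $\chi(w)=\mathbb E_{w^m}[\chi]$, and let $w_G$ be $w$ conditioned on $G$. For an integer $s\ge2b$, set
$$\mathcal X=\{0,\dots,\mathrm{tow}_{m-3}(s)-1\},\quad\pi=(s+m-2)^{-m},\quad K=\Big\lceil\frac{4m(a+m)}\pi\Big\rceil,\quad\kappa=\frac{\pi}{2K^m}.$$
Then $\kappa\ge s^{-C}$ for some $C=C(m)$. The next lemma says that no spread-out distribution on $\mathcal X$ can serve as a level set.

**Lemma 5.** *Let $w$ be a distribution on $\mathcal X$ with $\max_xw(x)\le1/K$, and let $t\in[-\frac12,\frac32]$. Some union $G$ of at most $m$ intervals satisfies $w(G)\,|\chi(w_G)-t|\ge\kappa$.*

*Proof.* Draw the arguments of $\chi$ independently from $w$.

**Both values are common.** Among $s+m-2$ draws, some $m$ give $\chi=0$, either because of a repetition or by (i). So $\Pr[\chi=0]\ge\pi$ by a union bound. Since $K\ge b^2$, $b$ draws are distinct with probability at least $1/2$. So (ii) gives $\Pr[\chi=1]\ge\frac12b^{-m}\ge\pi$. Thus $\mathbb E|\chi-t|\ge\pi$.

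**Intervals nearly determine $\chi$.** Scan $\mathcal X$ from left to right, closing an interval as soon as its mass reaches $1/K$. This gives at most $K$ intervals of positive mass, each of mass at most $2/K$. Let $\bar\chi$ be the conditional expectation of $\chi$ given the intervals containing its arguments.

By (iii), resampling one argument within its interval changes $\chi$ with probability at most $2a/K$. Resampling all arguments in turn, and using Jensen's inequality, gives $\mathbb E|\chi-\bar\chi|\le2ma/K$.

**One box is biased.** Let $\Psi(u_1,\dots,u_m)=\mathbb E[(\chi(v_1,\dots,v_m)-t)\prod_iu_i(v_i)]$. Two arguments share an interval with probability at most $m^2/K$, and $|\bar\chi-t|\le2$. Summing over tuples of distinct intervals,
$$\sum|\Psi(I_1,\dots,I_m)|\ge\pi-\frac{2ma+2m^2}K\ge\frac\pi2 .$$
So some such tuple has $|\Psi(I_1,\dots,I_m)|\ge\kappa$.

The form $\Psi$ is symmetric and multilinear. With $G_S=\bigcup_{j\in S}I_j$, polarization gives
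$$m!\,\Psi(I_1,\dots,I_m)=\sum_{S\subseteq[m]}(-1)^{m-|S|}\,\Psi(G_S,\dots,G_S).$$
Since $m!\ge2^m$, some $G=G_S$ satisfies
$$\kappa\le|\Psi(G,\dots,G)|=w(G)^m|\chi(w_G)-t|\le w(G)\,|\chi(w_G)-t|.\qquad∎$$

On labels $(v,z)\in\mathbb N\times\{0,1\}$, define the degree-$m$ property
$$\Gamma_m(P)=\tfrac12\,\mathbb E[\chi(v_1,\dots,v_m)]+\tfrac12\,\mathbb E[z].$$
The first term forces level sets to be tiny. The second makes tiny level sets impossible to predict.

**Theorem 4 (Tower-Type Lower Bound).** *For every $m\ge4$ there is $c_m>0$ such that, for all sufficiently small $\varepsilon$,*
$$n^{\rm SMC}_{\Gamma_m}(\varepsilon,2m)\ge\mathrm{tow}_{m-3}(\varepsilon^{-c_m}).$$

*Proof.* Let $\mathcal G$ consist of the unions of at most $m$ intervals of $\mathcal X$, which has VC dimension at most $2m$. Let $\mu$ be uniform. Give $x$ the label $(x,\xi_x)$, where the $\xi_x$ are independent fair bits drawn in advance.

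Condition on the learner's $n$ samples and its coins, and let $Z$ be the set of sampled features. This fixes $f$ and leaves the bits outside $Z$ uniform. Fix a value $\gamma$ of positive probability, and let $w$ be the law of $x$ given $f(x)=\gamma$. We claim that some group $G$, chosen without seeing the remaining bits, satisfies
$$\mathbb E\big[w(G)\,|\gamma-\Gamma_m(Y_{f_\gamma1_G})|\big]\ge\kappa/2-w(Z)/4.\tag{3}$$

Suppose first that $w(x)>1/K$ for some $x$, and take $G=\{x\}$. If $x\in Z$, the right side of (3) is negative. Otherwise the property equals $\xi_x/2$, so the left side is at least $1/(4K)\ge\kappa/2$.

If there is no such $x$, take $G$ from Lemma 5 with $t=2\gamma-\frac12$. Let $\bar\xi$ be the $w_G$-average of the bits. Then
$$\Gamma_m(Y_{f_\gamma1_G})-\gamma=\tfrac12\big(\chi(w_G)-t\big)+\tfrac12\big(\bar\xi-\tfrac12\big).$$
Since $w(G)\,|\mathbb E\bar\xi-\frac12|\le w(Z)/2$, Jensen's inequality gives (3).

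Averaging (3) over $\gamma$ yields $\mathbb E[\mathrm{SMC}(f)]\ge\kappa/2-n/(4|\mathcal X|)$. Take $s=\lfloor(8\varepsilon)^{-1/C}\rfloor$, so that $\kappa\ge8\varepsilon$. If $n\le\kappa|\mathcal X|$, then some fixed $\xi$ forces expected error at least $2\varepsilon$. So more than $8\varepsilon\cdot\mathrm{tow}_{m-3}(s)$ samples are needed. ∎

**Corollary 1.** *Some property $\Gamma^*$ is estimable from $O(\varepsilon^{-2})$ samples, yet for every $k$ there is $d$ with $n^{\rm SMC}_{\Gamma^*}(\varepsilon,d)\ge\mathrm{tow}_k(1/\varepsilon)$ for all sufficiently small $\varepsilon$.*

*Proof.* Attach an integer index to each label. Let $H_m$ use the kernel of $\Gamma_m$ when all $m$ indices equal $m$, and zero otherwise. Put $\Gamma^*=\sum_{m\ge4}2^{-m}H_m$. By (2), its plug-in estimator has error $O(n^{-1/2})$.

On labels of index $m$ we have $\Gamma^*=2^{-m}\Gamma_m$. So a predictor for $\Gamma^*$ rescales to one for $\Gamma_m$, after moving any values above $1$ to distinct values near $1$. Apply Theorem 4 with $m=k+4$. ∎

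**Corollary 2.** *For the degree-$m$ property $\chi(\cdot)$ and small $\varepsilon$, there is an instance on which deterministic predictors with $\mathrm{MC}\le\varepsilon$ need $\mathrm{tow}_{m-3}(\varepsilon^{-\Omega_m(1)})$ values. Randomized predictors need only $2^{O_m(\varepsilon^{-4m})}$.*

*Proof.* Keep $\mathcal X$, $\mu$ and $s$ as in Theorem 4, and let $y=x$ and $\mathcal G=2^{\mathcal X}$. By Lemma 5, every level set $A$ with $|A|\ge K$ has a subset with error at least $\kappa\mu(A)$. The union of these subsets is a single group. So the level sets with fewer than $K$ points cover at least half of $\mathcal X$, and there are at least $|\mathcal X|/(2K)$ of them. The second claim is Theorem 3. ∎

### 5.2 Ordinary multicalibration needs an exponential

**Proposition 1.** *The degree-2 property $\Gamma(P)=\frac12\Pr[v=v']+\frac12\mathbb E[z]$ has $n_\Gamma^{\rm MC}(\varepsilon,d)\ge2^{\Omega(\varepsilon^{-1/3})}$ for some $d=O(\log(1/\varepsilon))$.*

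*Proof.* Let $x$ be uniform in $\{0,1\}^L$ with $L\ge8$. Its label has $v=(j,x_j)$ for a uniform $j\in[L]$, and $z=\xi_x$ for hidden fair bits $\xi_x$. The groups are $\mathcal X$ and the $2L$ half-cubes.

For a level set with feature law $w$, let $p_j=w(x_j=1)$. The collision probability is $L^{-2}\sum_j(p_j^2+(1-p_j)^2)\le1/L$. By convexity, splitting on $x_j$ raises the average of $\Gamma$ by at least $p_j(1-p_j)/L^2$. Averaged over level sets, this rise is at most $3\,\mathrm{MC}$.

The coordinatewise majority point $x^*$ of $w$ has $1-w(x^*)\le2\sum_jp_j(1-p_j)$, which therefore averages to at most $6L^3\,\mathrm{MC}$. Also $\mathbb E_w|\xi_x-\mathbb E_w\xi|\le2(1-w(x^*))$. The triangle inequality now gives
$$\mathbb E|2f(x)-\xi_x|\le2\,\mathrm{MC}+1/L+12L^3\,\mathrm{MC}.$$
With at most $2^{L-1}$ samples, the left side has expectation at least $1/4$. Hence $\mathbb E[\mathrm{MC}]\ge1/(112L^3)$. ∎

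## 6 Sequential multicalibration

### 6.1 Setup and preliminaries

In round $t\le T$, the Adversary picks $x_t\in\mathcal X$ and $Y_t\in\mathcal P$. The Learner sees $x_t$, predicts $p_t$ from a finite grid $\Lambda\subset[0,1]$, and then sees a fresh draw $y_t\sim Y_t$. An *oblivious* Adversary fixes all pairs $(x_t,Y_t)$ in advance. An *adaptive* one may use the transcript of earlier rounds.

For a set $S$ of rounds, let $Y_S$ be the average of $Y_t$ over $S$. With $S_{\gamma,G}=\{t:p_t=\gamma,\ x_t\in G\}$, the error is
$$\sum_{\gamma\in\Lambda}\max_{G\in\mathcal G}\frac{|S_{\gamma,G}|}T\,\big|\gamma-\Gamma(Y_{S_{\gamma,G}})\big|.$$

**Definition 6.** $\Gamma$ is *sequentially multicalibratable* against a class of Adversaries if, for every $\varepsilon$ and finite $\mathcal G$, there is a grid $\Lambda$ such that for all large $T$ some Learner has expected error at most $\varepsilon$ against the whole class.

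### 6.2 Oblivious adversaries

We apply Theorem 2 to time itself. This divides the rounds into sets whose first few elements are representative of the rest. Let $S^\circ$ denote the first $\lceil\varepsilon|S|\rceil$ elements of $S$.

**Lemma 6.** *Let $H$ have degree $m$. There is $N$, depending only on $m$ and $\varepsilon$, such that for all large $L$ some random partition of $[L]$ into at most $N$ sets satisfies*
$$\mathbb E\sum_S\frac{|S|}L\,|H(Y_{S^\circ})-H(Y_S)|\le3\varepsilon\qquad\text{for all }Y_1,\dots,Y_L.$$

*Proof.* There are finitely many partitions. By the minimax theorem, it suffices to fix a finitely supported distribution over sequences $Y_1,\dots,Y_L$ and find one partition that works in expectation.

For a distribution $P$ on $[L]$, let
$$F(P)=\mathbb E\Big[H\Big(\sum_tP(t)Y_t\Big)^2\Big].$$
This property has degree $2m$. Call its kernel $\phi$. Apply Theorem 2 to $F$, with feature and label both equal to a uniform $t\in[L]$, with all subsets as groups, and with an accuracy $\alpha\le\varepsilon$ chosen below. Let $N=N(2m,\alpha)$. The exceptional set and the sets of size below $\varepsilon L/N$ have total mass at most $2\varepsilon$.

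Fix any other set $S$. For $u\in[0,1]$, let $P_u=u\,\mathrm{Unif}(S^\circ)+(1-u)\,\mathrm{Unif}(S)$. This is proportional to a function $w:S\to[0,1]$ that equals $1$ on $S^\circ$, and so has mean at least $\varepsilon$. Uniformity gives, for every $G\subseteq S$,
$$\big|\mathbb E_{\mathbf t\in S^{2m}}\big[(\phi(\mathbf t)-F(P_0))1_{G^{2m}}(\mathbf t)\big]\big|\le\alpha .$$
Put each $t$ into $G$ independently with probability $w(t)$, and take expectations. Tuples with a repeated entry have probability at most $2m^2/|S|$, which is at most $\alpha$ for large $L$. Thus $\varepsilon^{2m}|F(P_u)-F(P_0)|\le2\alpha$. In other words, the random polynomial $U(u)=H(uY_{S^\circ}+(1-u)Y_S)$ satisfies
$$\big|\mathbb E[U(u)^2]-\mathbb E[U(0)^2]\big|\le2\alpha\varepsilon^{-2m}\qquad\text{for all }u\in[0,1].\tag{4}$$

The polynomials of degree at most $m$ that map $[0,1]$ into itself form a compact set. If a random element $U$ of this set has $\mathbb E[U(u)^2]$ constant in $u$, then $U$ is almost surely constant. Indeed, if $j\ge1$ were the largest degree occurring with positive probability, the coefficient of $u^{2j}$ in $\mathbb E[U(u)^2]$ would be positive.

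Probability laws on this compact set are weakly compact. So there is $\alpha=\alpha(m,\varepsilon)>0$ for which (4) implies $\mathbb E|U(1)-U(0)|\le\varepsilon$. This proves the lemma. ∎

**Theorem 5.** *Every property of finite degree is sequentially multicalibratable against oblivious Adversaries.*

*Proof.* Sort the rounds by the membership pattern of $x_t$ in $\mathcal G$. Cut the rounds of each pattern into consecutive blocks of length $L=\lfloor\varepsilon T/2^{|\mathcal G|}\rfloor$. For large $T$, the number of blocks is bounded independently of $T$. Unfinished blocks contain at most $\varepsilon T$ rounds.

At the start of each block, draw a partition from Lemma 6. Reserve a finite $\varepsilon$-net of $[0,1]$ for each set in each block. Choose these nets to be disjoint and to avoid one dummy value. On $S^\circ$, predict the dummy value. On $S\setminus S^\circ$, predict $H(\hat P)$ rounded to the net of $S$, where $\hat P$ is the empirical law of the labels seen on $S^\circ$.

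Dummy rounds and unfinished blocks cost $O(\varepsilon)+o(1)$ as $T\to\infty$. Every other level set has the form $S\setminus S^\circ$, and each group contains it or misses it. By (1), its prediction is off by at most
$$\varepsilon+|H(\hat P)-H(Y_{S^\circ})|+|H(Y_{S^\circ})-H(Y_S)|+m|S^\circ|/|S|.$$
Weight this by $|S|/T$, sum, and take expectations. The second terms contribute $o(1)$ by (2), and the third terms contribute at most $3\varepsilon$ by Lemma 6. The total is $O(m\varepsilon)+o(1)$, and rescaling $\varepsilon$ finishes the proof. ∎

### 6.3 Adaptive adversaries

**Theorem 6 (An Online–Offline Separation).** *For $\Gamma_{\rm con}$ and $\mathcal G=\{\mathcal X\}$, an adaptive Adversary forces error at least $\frac12-|\Lambda|/T$.*

*Proof.* The Adversary maintains an open axis-parallel rectangle and plays the point mass at its center. After round $t$, it keeps the upper right quadrant if $p_t<\frac12$, and the upper left quadrant otherwise. So for $s<t$, the labels $y_s$ and $y_t$ are concordant exactly when $p_s<\frac12$.

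A level set with $n_\gamma$ rounds therefore has concordance probability $1-1/n_\gamma$ if $\gamma<\frac12$, and $0$ otherwise. In both cases it contributes at least $(n_\gamma/2-1)/T$ to the error. ∎

## 7 Applications

By Theorem 1, deciding whether a property can be multicalibrated reduces to a classical estimation question.

**Rank statistics and win rates.** After rescaling, Kendall's $\tau$ has degree $2$ and Spearman's $\rho$ has degree $3$. Suppose a label records one response from each of two systems. The probability that a fixed judge prefers a response of the first system to an independently drawn response of the second has degree $2$, and the Mann–Whitney statistic is a special case. Theorems 2 and 3 apply with bounds that depend on neither the judge nor the response space.

**Bayes risks.** The least classification error achievable by a VC class is estimable by uniform convergence. It can therefore be swap multicalibrated. This needs neither a unique minimizer nor the Lipschitz conditions that Noarov and Roth (2023) impose on Bayes pairs.

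**Distortion risk measures.** For labels in $[0,1]$ and a continuous distortion function $g$, the risk $\int_0^1g(1-F_P(y))\,dy$ is estimable by the Dvoretzky–Kiefer–Wolfowitz inequality. Noarov and Roth (2023) showed that essentially only means and quantiles, among distortion risks, are sensible for exact calibration. Every continuous distortion can nevertheless be approximately swap multicalibrated.

**A property outside the scope.** Total variation distance to the uniform distribution on $[0,1]$ is not estimable. Indeed, $n$ draws from a random finite set of size much larger than $n^2$ are nearly indistinguishable from uniform draws, although that distribution is at distance $1$. This property cannot be multicalibrated from samples, whatever auxiliary predictions accompany it.

## A Finite Sample Guarantees (Proof of Lemma 1)

Let $\mathcal A$ be the class of sets of complexity at most $K=N+2$. It contains the intersection of any group with any set used by the predictor. Let $W(A)=\mathbb E[h\,1_{A^m}(\mathbf x)]$, mark empirical quantities with hats, and put
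$$\Delta=\sup_{A\in\mathcal A}\max\{|\hat\mu(A)-\mu(A)|,\ |\hat W(A)-W(A)|\}.$$

Apart from the choice of groups, there are at most $(4K^2)^K$ ways to build a set in $K$ steps. By Sauer's lemma, $\mathcal A$ has at most $Q=(4K^2)^K(en/d)^{dK}$ traces on $n\ge d$ points.

Up to an additive $m^2/n$, the quantity $\hat W(A)$ is a U-statistic. Following Hoeffding, write it as an average, over orderings of the sample, of means of $\lfloor n/m\rfloor$ independent blocks. Jensen's inequality, symmetrization and Massart's finite class lemma, applied also to $\hat\mu$, give
$$\mathbb E\Delta=O_m\Big(\sqrt{\frac{\ln Q}n}\Big)=O_m\Big(\sqrt{\frac{K\ln(Kn/d)}{n/d}}\Big).$$
Let $\tau=\varepsilon/(3N)$. Then $n=d\,(N/\varepsilon)^{O_m(1)}$ samples make $\mathbb E\Delta\le\tau^{m+1}/(m+1)$.

We have $e(\gamma,A)=|\gamma\mu(A)-W(A)\mu(A)^{1-m}|$, and we claim that for all $\gamma\in[0,1]$ and $A\in\mathcal A$,
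$$e(\gamma,A)\le\hat e(\gamma,A)+2\tau+(m+1)\tau^{-m}\Delta .$$
This is immediate if $\mu(A)\le2\tau$ or $\Delta>\tau$. Otherwise both $\mu(A)$ and $\hat\mu(A)$ are at least $\tau$. On $[\tau,1]\times[0,1]$, the absolute partial derivatives of $(u,t)\mapsto\gamma u-tu^{1-m}$ sum to at most $(m+1)\tau^{-m}$, which proves the claim.

Summing over the at most $N$ values shows that the expected excess error is at most $3N\tau=\varepsilon$. ∎

## B The Stepping-Up Kernel (Proof of Lemma 4)

For distinct $u,v\in\mathbb N=\{0,1,\dots\}$, let $\delta(u,v)\in\mathbb N$ be the position of the highest binary digit in which they differ. For $u<v<w$ we have $\delta(u,w)=\max\{\delta(u,v),\delta(v,w)\}$.

The *gaps* of $S=\{v_1<\dots<v_t\}$ are the numbers $\delta_i=\delta(v_i,v_{i+1})$. Call $S$ *monotone* if its gaps strictly increase or strictly decrease. In that case let $\partial S$ be the set of gaps, which has $t-1$ elements. If $S\subseteq[0,2^s)$, then $\partial S\subseteq[0,s)$.

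We will use the following observation.

(★) *If $S$ is monotone, every nonempty subset of $\partial S$ equals $\partial S'$ for some monotone $S'\subseteq S$.*

To obtain the gaps with indices $i_1<\dots<i_l$, take $S'=\{v_{i_1},v_{i_1+1},v_{i_2+1},\dots,v_{i_l+1}\}$ if the gaps increase. Take $S'=\{v_{i_1},\dots,v_{i_l},v_{i_l+1}\}$ if they decrease.

Call every finite set *$0$-monotone*. For $k\ge1$, call $S$ *$k$-monotone* if it is monotone and $\partial S$ is $(k-1)$-monotone. Let $\chi_k$ be the indicator that $k+3$ arguments are distinct and form a $k$-monotone set. We take $\chi=\chi_{m-3}$ and prove each claim by induction on $k$.

**(i)** We show that if all $(k+3)$-subsets of $S\subseteq[0,\mathrm{tow}_k(s))$ are $k$-monotone, then $|S|\le s+k$. This is trivial for $k=0$, and also when $|S|<k+3$, since $s\ge2$.

Otherwise, any four consecutive elements of $S$ lie in a monotone run of $k+3$ consecutive elements. So $S$ is monotone. By (★), all $(k+2)$-subsets of $\partial S\subseteq[0,\mathrm{tow}_{k-1}(s))$ are $(k-1)$-monotone. By induction, $|S|-1\le s+k-1$.

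**(ii)** First, every set of size $4^t$ has a monotone $t$-subset. Split the set at the highest digit on which its elements disagree. Record one element of the smaller part, and continue with the larger part. This can be done $2t$ times.

The splitting positions decrease, and $\delta$ of two recorded elements is the position at which the earlier one was recorded. At least $t$ elements were recorded from the same side, lower or upper. These form a monotone set.

Now we show that, for all $k$ and $t>k$, every large enough set has a $k$-monotone $t$-subset. This is trivial for $k=0$. For $k\ge1$, pass to a large monotone subset $S$. By induction, $\partial S$ has a $(k-1)$-monotone $(t-1)$-subset, and (★) lifts it to $S$. Taking $t=k+3$ gives $b$.

**(iii)** We bound the number $a_k$ of intervals needed for $\chi_k$. Clearly $a_0\le5$. Let $k\ge1$ and fix $k+2$ arguments. We may assume they are distinct, since otherwise $\chi_k$ vanishes. Let the remaining argument $v$ vary.

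Suppose $v$ lies between consecutive fixed points $u<u'$. Its digit in position $\delta(u,u')$ is first $0$ and then $1$. In the first range, $\delta(v,u')$ is constant and $\delta(u,v)$ is nondecreasing. In the second, $\delta(u,v)$ is constant and $\delta(v,u')$ is nonincreasing. When $v$ lies below or above all the fixed points, again only one gap varies, and it does so monotonically.

So, apart from the $k+2$ fixed points, $\mathbb N$ splits into at most $2(k+3)$ ranges. On each range, $k+1\ge2$ gaps are constant and one gap $t(v)$ is weakly monotone in $v$. The values of $t$ that make the gap sequence strictly monotone form a possibly empty interval. Outside it, $\chi_k=0$. Inside it, $\chi_k$ equals $\chi_{k-1}$ evaluated at the constant gaps and $t$. Therefore
$$a_k\le2(k+3)(a_{k-1}+2)+k+2.\qquad∎$$
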